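# Label Selection with Few Labels per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label problem with many labels can be reduced by learning $k$ linear combinations of the labels, or by learning a subset of the labels themselves. For general matrices, a subset of size about $k/\epsilon$ is needed to come within a factor $1+\epsilon$ of the best $k$ combinations. Label matrices, however, have only a few nonzero entries in each row. In this paper, we determine the required subset size when each sample has at most $s$ labels, up to an additive $2k+2$. For the encoding error it is $k/(\sqrt\epsilon+1/\sqrt s)^2$, and at $\epsilon=0$ it is exactly $sk$. For the overall least-squares prediction error, it is the same when $\epsilon\ge 1/s$, and is $\frac k4\sqrt{s/\epsilon}$ when $\epsilon\le 1/s$. The upper bounds come from a reweighted volume sampling algorithm and hold for all real matrices with $s$-sparse rows. The lower bounds hold for binary matrices. We also show that the standard decoder needs $\Omega(k/\epsilon)$ labels for prediction even when $s=2$.

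## 1. Introduction

In image annotation and text categorization, the label vocabulary can be very large while each sample uses little of it. For example, the corel5k data set has 374 keywords, but no image has more than five. Training one predictor per label is costly in such problems, and two kinds of reduction are in common use.

*Label transformation* learns $k$ linear combinations of the labels (Hsu et al., 2009; Tai & Lin, 2012). *Label selection* learns some of the original labels and reconstructs the others from them (Balasubramanian & Lebanon, 2012). Bi & Kwok (2013) cast label selection as a column subset selection problem (CSSP) on the label matrix, and compared its encoding error with that of the best rank-$k$ transformation.

This comparison raises a question: *how many selected labels are worth $k$ transformed ones, when every sample has at most $s$ labels?* General CSSP theory says that about $k/\epsilon+k$ columns give a factor $1+\epsilon$ in squared error, and that the term $k/\epsilon$ cannot be improved (Guruswami & Sinop, 2012). That theory makes no use of $s$.

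We show that row sparsity changes the answer. The leading term becomes

$$\frac{k}{(\sqrt\epsilon+1/\sqrt s)^2},$$

which stays bounded as $\epsilon\to0$. When the selected labels must also be predicted from features, a second regime appears below $\epsilon=1/s$, where the leading term is $\frac k4\sqrt{s/\epsilon}$. Both expressions are sharp, including their constants, and neither depends on the number of labels.

Section 2 reviews earlier work. Section 3 states the main result, presents the algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

**Notation:** There are $n$ samples, $m$ features and $d$ labels. The input matrix is $\mathbf X\in\mathbb R^{n\times m}$ and the label matrix is $\mathbf Y\in\mathbb R^{n\times d}$. We call $\mathbf Y$ *$s$-sparse* if each row has at most $s$ nonzero entries. Zero columns of $\mathbf Y$ are discarded. For a matrix $\mathbf A$, we write $\mathbf A_{(j)}$ for its $j$th column, $\mathbf A_C$ for the columns indexed by $C$, $\mathbf A_k$ for a best rank-$k$ approximation, and $\mathbf P_{\mathbf A}=\mathbf A\mathbf A^\dagger$ for the projector onto its range. The symbol $\preceq$ is the positive semidefinite order.

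## 2. Related Work

### 2.1. Label Transformation

Hsu et al. (2009) exploit output sparsity through compressed sensing. They learn random combinations of the labels and decode by sparse recovery. The principal label space transformation (PLST) of Tai & Lin (2012) uses the top right singular vectors of $\mathbf Y$. In its uncentered form, its squared encoding error is $\|\mathbf Y-\mathbf Y_k\|_F^2$. Chen & Lin (2012) also take the features into account.

With linear regression and a linear decoder, any method with $k$ transformed labels predicts $\mathbf{XB}$ for some $\mathbf B$ of rank at most $k$. Its squared error is thus at least

$$\mathrm{OPT}_k=\min_{\operatorname{rank}\mathbf B\le k}\|\mathbf Y-\mathbf{XB}\|_F^2. \tag{1}$$

This is reduced-rank regression (Izenman, 1975). If $\mathbf F=\mathbf P_{\mathbf X}\mathbf Y$ is the matrix of least-squares fits of all the labels, the minimum is attained at $\mathbf{XB}=\mathbf F_k$. We use (1) as our benchmark.

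### 2.2. Label Selection

Balasubramanian & Lebanon (2012) choose the subset by group-sparse regression. Bi & Kwok (2013) draw labels by leverage score until $k$ distinct ones have appeared, and decode with $\mathbf Y_C^\dagger\mathbf Y$. They state an approximation ratio of $\Theta(1)$ for exactly $k$ labels. Section 4.3 shows that such a ratio must grow with $k$, even for binary 2-sparse matrices. We therefore allow more than $k$ labels.

### 2.3. Column Subset Selection Problem (CSSP)

Volume sampling draws a column set with probability proportional to its Gram determinant. With $k$ columns, its expected squared error is at most $(k+1)\|\mathbf Y-\mathbf Y_k\|_F^2$ (Deshpande et al., 2006). With $c\ge k$ columns the factor is $(c+1)/(c+1-k)$, so $\lceil k/\epsilon\rceil+k-1$ columns give $1+\epsilon$ (Guruswami & Sinop, 2012). This is optimal up to lower-order terms, and remains the standard general bound (Epperly et al., 2026, Theorem 12.2). Applied to $\mathbf F$, it gives the same guarantee against (1).

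Better bounds are known when the singular values decay (Dereziński et al., 2020a) or the leverage scores decay (Papailiopoulos et al., 2014). We assume neither. Gram matrices of $s$-sparse matrices have been studied under the name *factor width* (Boman et al., 2005), but we know of no earlier CSSP bound in terms of $s$.

Several of our tools are established. Our weights come from a regularized form of D-optimal design (Kiefer & Wolfowitz, 1960; Fedorov, 1972). Rounding a design by determinantal sampling appears in Nikolov et al. (2019) and Dereziński et al. (2020b). The main new ingredient is Proposition 2, which bounds the effective dimension of the design in terms of the sparsity.

## 3. Proposed Algorithm

Suppose the labels in $C$ are learned by least squares, giving the fits $\mathbf F_C$. With the best linear decoder, the squared error is

$$\mathrm{Err}(C)=\min_{\mathbf W}\|\mathbf Y-\mathbf F_C\mathbf W\|_F^2=\|\mathbf Y-\mathbf F_C\mathbf F_C^\dagger\mathbf Y\|_F^2 .$$

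We want a small $C$ with

$$\mathrm{Err}(C)\le(1+\epsilon)\,\mathrm{OPT}_k. \tag{2}$$

When $\mathbf X=\mathbf I$, this is the usual CSSP guarantee on the encoding error, namely $\|\mathbf Y-\mathbf Y_C\mathbf Y_C^\dagger\mathbf Y\|_F^2\le(1+\epsilon)\|\mathbf Y-\mathbf Y_k\|_F^2$.

Let $c_{\rm pred}(k,s,\epsilon)$ be the least $c$ such that, for every binary $s$-sparse $\mathbf Y$ and every $\mathbf X$, some $C$ with $|C|\le c$ satisfies (2). Define $c_{\rm enc}(k,s,\epsilon)$ in the same way with $\mathbf X=\mathbf I$. For $0<\theta\le1$, put

$$\tau(\theta)=\left(\sqrt{\epsilon/\theta}+\sqrt{\theta/s}\right)^2,$$

and let

$$\tau_{\rm enc}=\tau(1)=\left(\sqrt\epsilon+\frac1{\sqrt s}\right)^2,\qquad 
\tau_{\rm pred}=\min_{0<\theta\le1}\tau(\theta)=\begin{cases}4\sqrt{\epsilon/s},&\epsilon\le1/s,\\ \tau_{\rm enc},&\epsilon\ge1/s.\end{cases}$$

The minimum is attained at $\theta=\min\{1,\sqrt{\epsilon s}\}$.

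**Theorem 1.** *For all integers $k,s\ge1$ and all $0<\epsilon\le1$,*

$$\left\lceil\frac{k}{\tau_{\rm enc}}\right\rceil\le c_{\rm enc}(k,s,\epsilon)\le\left\lceil\frac{k}{\tau_{\rm enc}}\right\rceil+2k+1,$$

$$\left\lceil\frac{k}{\tau_{\rm pred}}\right\rceil\le c_{\rm pred}(k,s,\epsilon)\le\left\lceil\frac{k}{\tau_{\rm pred}}\right\rceil+2k+1.$$

*Moreover, $c_{\rm enc}(k,s,0)=sk$. All the upper bounds hold for real $s$-sparse matrices.*

The upper bounds are Corollary 1 and Proposition 4. The lower bounds are Proposition 5.

### 3.1. Reweighted Volume Sampling

Normalize the labels as $\mathbf y_j=\mathbf Y_{(j)}/\|\mathbf Y_{(j)}\|$. Let $\mathbf v_j=\mathbf P_{\mathbf X}\mathbf y_j$ and $\mathbf V=[\mathbf v_1,\dots,\mathbf v_d]$. Let $U\subseteq\operatorname{range}(\mathbf X)$ be the range of $\mathbf F_k$, so that $\dim U\le k$. Define

$$u_j=\operatorname{dist}(\mathbf y_j,U)^2,\qquad f_j=\operatorname{dist}(\mathbf v_j,U)^2 .$$

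By the Pythagorean theorem,

$$0\le f_j\le u_j\le1,\qquad u_j-f_j=1-\|\mathbf v_j\|^2,\qquad \sum_j\|\mathbf Y_{(j)}\|^2u_j=\mathrm{OPT}_k. \tag{3}$$

For weights $\mathbf z\in\mathbb R^d_{\ge0}$, let

$$\mathbf A=\sum_jz_j\mathbf v_j\mathbf v_j^T,\qquad r_j=\mathbf v_j^T(\mathbf I+\mathbf A)^{-1}\mathbf v_j,\qquad \kappa=\sum_jz_jr_j=\operatorname{tr}\big(\mathbf A(\mathbf I+\mathbf A)^{-1}\big).$$

We call $\kappa$ the *effective dimension*. As shown below, a weighted volume sample of about $\kappa$ labels leaves an expected squared residual of at most $r_j$ on $\mathbf v_j$. Algorithm 1 adjusts the weights until every $r_j$ is small enough, and no label of positive weight has $r_j$ smaller than needed. It does not need to know $s$.

---

**Algorithm 1** Label selection by reweighted volume sampling.

**Input:** $\mathbf X,\mathbf Y,k$, accuracy $\epsilon>0$, and tolerances $\delta,\eta\in(0,1)$.

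1. Set $b_j=\max\{f_j+\epsilon u_j,\ \eta\}$ for every $j$, and set $\mathbf z=\mathbf 0$.
2. While some $j$ has $r_j>(1+\delta)^2b_j$, or has both $z_j>0$ and $r_j<b_j$, update
$$z_j\leftarrow\max\Big\{0,\ z_j+\frac1{(1+\delta)b_j}-\frac1{r_j}\Big\}.$$
3. Draw a set $C$ of size $\min\{\lceil\kappa\rceil+1,\operatorname{rank}\mathbf A\}$, with probability proportional to $\det(\mathbf V_C^T\mathbf V_C)\prod_{j\in C}z_j$.
4. Return the least-squares predictors of the labels in $C$, and the decoder $\mathbf F_C^\dagger\mathbf Y$.

---

The next three Propositions are proved in Section 3.3. The first bounds the running time of Step 2. Step 3 is ordinary volume sampling on the vectors $\sqrt{z_j}\mathbf v_j$, which takes polynomially many arithmetic operations (Guruswami & Sinop, 2012, Theorem 1.2).

**Proposition 1.** *Step 2 stops after at most $16d\delta^{-2}\log(1/\eta)$ updates. Given $\mathbf V^T\mathbf V$, each takes $O(d^2)$ operations.*

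The second bounds the number of labels selected. Its hypothesis holds when Step 2 stops.

**Proposition 2.** *Let $\mathbf Y$ be $s$-sparse, and suppose that $r_j\ge f_j+\epsilon u_j$ whenever $z_j>0$. Then*

$$\kappa\le\min\{k/\tau+2k,\ \ k/\epsilon+k\},$$

*where $\tau=\tau_{\rm pred}$ in general, and $\tau=\tau_{\rm enc}$ if $\mathbf X=\mathbf I$.*

The third bounds the error on each label separately. Thus rare labels receive the same guarantee as frequent ones.

**Proposition 3.** *The output of Algorithm 1 satisfies, for every $j$,*

$$\mathbb E\,\operatorname{dist}\big(\mathbf y_j,\operatorname{range}(\mathbf F_C)\big)^2\le(1+\delta)^2\big((1+\epsilon)u_j+\eta\big).$$

**Corollary 1.** *With $\mathbf Y$ and $\tau$ as in Proposition 2, Algorithm 1 always selects at most $\lceil k/\tau\rceil+2k+1$ labels, and*

$$\mathbb E\,\mathrm{Err}(C)\le(1+\delta)^2\big((1+\epsilon)\mathrm{OPT}_k+\eta\|\mathbf Y\|_F^2\big).$$

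*In particular, some set of at most this size satisfies (2).*

*Proof.* The size bound follows from Proposition 2. For the error, multiply the bound in Proposition 3 by $\|\mathbf Y_{(j)}\|^2$, sum over $j$, and use (3). The minimum of $\mathrm{Err}$ over sets of at most the stated size is bounded by this expectation for all $\delta,\eta$. Let both tend to zero. □

At $\epsilon=0$, the encoding problem has a simpler solution. For binary $\mathbf Y$, it is to keep the most frequent labels.

**Proposition 4.** *Let $\mathbf Y$ be $s$-sparse, and let $C$ index its $\min\{sk,d\}$ columns of largest norm. Then $\|\mathbf Y-\mathbf Y_C\mathbf Y_C^\dagger\mathbf Y\|_F\le\|\mathbf Y-\mathbf Y_k\|_F$.*

#### 3.1.1. Comparison with Other Methods

Table 1 compares Theorem 1 with the general bound. For fixed $s$ and $\epsilon\to0$, the general bound grows as $1/\epsilon$. Ours stays bounded for encoding, and grows as $1/\sqrt\epsilon$ for prediction.

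*Table 1. Number of selected labels for (2), omitting rounding.*

| problem | sufficient (Guruswami & Sinop, 2012) | sufficient (this paper) | necessary (this paper) |
|---|---|---|---|
| encoding, $\epsilon=0$ | no bound independent of $d$ | $sk$ | $sk$ |
| encoding, $\epsilon>0$; prediction, $\epsilon\ge\frac1s$ | $\frac k\epsilon+k-1$ | $\frac{k}{(\sqrt\epsilon+1/\sqrt s)^2}+2k+1$ | $\frac{k}{(\sqrt\epsilon+1/\sqrt s)^2}$ |
| prediction, $0<\epsilon\le\frac1s$ | $\frac k\epsilon+k-1$ | $\frac k4\sqrt{s/\epsilon}+2k+1$ | $\frac k4\sqrt{s/\epsilon}$ |

For example, take $s=25$ and $\epsilon=0.01$. The general bound is $101k-1$. Ours is at most $13.2k+2$ for encoding and $14.5k+2$ for prediction. When $s$ is too large to help, the second bound in Proposition 2 shows that Algorithm 1 uses at most two labels more than the general bound.

### 3.2. Prediction

For a test sample, let $\mathbf h$ hold the predictions of the selected labels. We output $\mathbf h^T\mathbf F_C^\dagger\mathbf Y$, with each entry rounded to the nearer of 0 and 1. This decoder is fitted to the *predicted* labels $\mathbf F_C$, whereas the decoder $\mathbf Y_C^\dagger\mathbf Y$ of Bi & Kwok (2013) is fitted to the true ones. Section 4.2 shows that the latter cannot attain our prediction bound.

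For binary $\mathbf Y$, each wrongly rounded entry contributes at least $1/4$ to the squared error, as in (Bi & Kwok, 2013, Eq. 9). Hence, under (2), the rounded training predictions $\hat{\mathbf Y}$ satisfy

$$\mathrm{RMSE}=\frac1{\sqrt n}\|\hat{\mathbf Y}-\mathbf Y\|_F\le2\sqrt{(1+\epsilon)\mathrm{OPT}_k/n}.$$

### 3.3. Error Analysis

Sparsity enters only through the following fact.

**Lemma 1.** *If $\mathbf Y$ is $s$-sparse, then $\sum_j\mathbf v_j\mathbf v_j^T\preceq s\mathbf I$ and $\sum_j(1-u_j)\le sk$.*

*Proof.* The Cauchy–Schwarz inequality in each row gives $\|\mathbf{Ya}\|^2\le s\sum_ja_j^2\|\mathbf Y_{(j)}\|^2$ for all $\mathbf a$. Thus $[\mathbf y_1,\dots,\mathbf y_d]$ has squared spectral norm at most $s$, that is,

$$\sum_j\mathbf y_j\mathbf y_j^T\preceq s\mathbf I. \tag{4}$$

Multiplying (4) on both sides by $\mathbf P_{\mathbf X}$ gives the first claim. Taking its trace against the projector onto $U$ gives the second. □

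*Proof of Proposition 4.* Take $\mathbf X=\mathbf I$. Then $\|\mathbf Y_k\|_F^2=\sum_j(1-u_j)\|\mathbf Y_{(j)}\|^2$. The coefficients $1-u_j$ lie in $[0,1]$ and sum to at most $sk$. Hence $\|\mathbf Y_k\|_F^2\le\|\mathbf Y_C\|_F^2\le\|\mathbf P_{\mathbf Y_C}\mathbf Y\|_F^2$. Subtract from $\|\mathbf Y\|_F^2$. □

#### 3.3.1. Number of Updates

*Proof of Proposition 1.* Consider the potential

$$\Psi(\mathbf z)=\log\det(\mathbf I+\mathbf A)-(1+\delta)\sum_jb_jz_j .$$

Initially $\Psi=0$. By Hadamard's inequality and $\|\mathbf v_j\|\le1$,

$$\Psi(\mathbf z)\le\sum_j\big(\log(1+z_j)-\eta z_j\big)\le d\log(1/\eta).$$

A label with $\mathbf v_j=\mathbf 0$ is never updated, so $r_j>0$ in every update. Adding $t$ to $z_j$ changes $\Psi$ by $\log(1+tr_j)-(1+\delta)b_jt$. Step 2 maximizes this concave function over $t\ge-z_j$, so $\Psi$ never decreases.

Call an update *clipped* if the unconstrained maximizer is less than $-z_j$. An unclipped update gains $\zeta-1-\log\zeta$, where $\zeta=(1+\delta)b_j/r_j$. The loop condition gives either $\zeta<1/(1+\delta)\le1-\delta/2$ or $\zeta>1+\delta$. In both cases the gain is at least $\delta^2/8$. So there are at most $8d\delta^{-2}\log(1/\eta)$ unclipped updates.

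A clipped update removes an index from the support of $\mathbf z$, and only an unclipped update can add one. Thus there are no more clipped updates than unclipped ones. Finally, each update changes the $d\times d$ matrix $\mathbf V^T(\mathbf I+\mathbf A)^{-1}\mathbf V$, whose diagonal is $(r_j)$, by a rank-one Sherman–Morrison term. □

#### 3.3.2. Number of Selected Labels

We need one scalar inequality.

**Lemma 2.** *Let $\alpha,\gamma,x\ge0$, $u\in[0,1]$ and $\beta=\alpha+\gamma$. Then*

$$(1+\beta^2)(x+\gamma^2u)\Big(\alpha^2+\frac x{1+x}\Big)\ge\beta^2\big((1+\alpha^2)x-\gamma^2(1-u)\big).$$

*Proof.* Subtract the right side from the left and multiply by $1+x$. The result is $a_2x^2+a_1x+a_0$, where

$$\begin{aligned}
a_2&=1+\alpha^2\ \ge\ 1,\\
a_1&=\alpha^2-\beta^2+u\gamma^2(1+\alpha^2)(1+\beta^2)+(1-u)\beta^2\gamma^2\\
&\ge-2\alpha\gamma-(1-u)\gamma^2\ \ge\ -2u\alpha\gamma-2(1-u)\beta\gamma,\\
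a_0&=u\alpha^2\gamma^2(1+\beta^2)+(1-u)\beta^2\gamma^2\ \ge\ u\alpha^2\gamma^2+(1-u)\beta^2\gamma^2 .
\end{aligned}$$

Since $x\ge0$, it is at least $u(x-\alpha\gamma)^2+(1-u)(x-\beta\gamma)^2\ge0$. □

*Proof of Proposition 2.* Let $J=\{j:z_j>0\}$. For $j\in J$, define

$$T_j=\Big(z_j+\frac1s\Big)\Big(r_j-\frac{f_j}{1+z_jf_j}\Big).$$

Each $T_j$ is nonnegative because $r_j\ge f_j$. We first show that the $T_j$ sum to at most $k$, and then bound $z_jr_j$ in terms of $T_j$.

*Step 1.* Put

$$\mathbf M=\mathbf I+\mathbf A,\qquad \mathbf K=\sum_{j\in J}\Big(z_j+\frac1s\Big)\mathbf v_j\mathbf v_j^T .$$

Lemma 1 gives $\mathbf 0\preceq\mathbf K\preceq\mathbf M$. Let the columns of $\mathbf Q$ be an orthonormal basis of $U^\perp$. The matrix

$$\boldsymbol\Pi=\mathbf M^{1/2}\mathbf Q(\mathbf Q^T\mathbf M\mathbf Q)^{-1}\mathbf Q^T\mathbf M^{1/2}$$

is an orthogonal projector of rank $n-\dim U$. Therefore

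$$\operatorname{tr}(\mathbf M^{-1}\mathbf K)-\operatorname{tr}\big((\mathbf Q^T\mathbf M\mathbf Q)^{-1}\mathbf Q^T\mathbf K\mathbf Q\big)=\operatorname{tr}\big((\mathbf I-\boldsymbol\Pi)\mathbf M^{-1/2}\mathbf K\mathbf M^{-1/2}\big)\le k. \tag{5}$$

The first trace equals $\sum_{j\in J}(z_j+1/s)r_j$. For the second, let $\mathbf w_j=\mathbf Q^T\mathbf v_j$, so that $\|\mathbf w_j\|^2=f_j$. Since $\mathbf Q^T\mathbf M\mathbf Q\succeq\mathbf I+z_j\mathbf w_j\mathbf w_j^T$,

$$\mathbf w_j^T(\mathbf Q^T\mathbf M\mathbf Q)^{-1}\mathbf w_j\le\frac{f_j}{1+z_jf_j}.$$

Substituting into (5) gives

$$\sum_{j\in J}T_j\le k. \tag{6}$$

*Step 2.* We claim that, for each $j\in J$,

$$\Big(1+\frac1\tau\Big)T_j\ge z_jr_j-\frac{1-u_j}s. \tag{7}$$

There are two cases.

1. $f_j=0$. Then $T_j\ge z_jr_j$, and (7) follows.

2. $f_j>0$. Let $\theta=f_j/u_j\in(0,1]$, which equals 1 if $\mathbf X=\mathbf I$. Set
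$$x=z_jf_j,\qquad\alpha=\sqrt{(r_j-f_j)/f_j},\qquad\gamma=\sqrt{\theta/s},\qquad\beta=\alpha+\gamma .$$
The hypothesis gives $\alpha^2\ge\epsilon/\theta$, so $\beta^2\ge\tau(\theta)\ge\tau$. In these variables,
$$z_jr_j=(1+\alpha^2)x,\qquad T_j=(x+\gamma^2u_j)\Big(\alpha^2+\frac x{1+x}\Big).$$
Lemma 2 gives $(1+\beta^{-2})T_j\ge z_jr_j-\gamma^2(1-u_j)$. As $T_j\ge0$, $\beta^2\ge\tau$ and $\gamma^2\le1/s$, this implies (7).

Sum (7) over $J$, and use (6) and Lemma 1:

$$\kappa\le\Big(1+\frac1\tau\Big)k+\frac1s\sum_j(1-u_j)\le\frac k\tau+2k.$$

For the other bound, the hypothesis implies $r_j\ge(1+\epsilon)f_j$ on $J$. Thus $T_j\ge z_j(r_j-f_j)\ge\frac\epsilon{1+\epsilon}z_jr_j$, and (6) gives $\kappa\le k/\epsilon+k$. □

#### 3.3.3. Error of the Sample

Let $S_l$ be the $l$th elementary symmetric polynomial. The next lemma is a form of Darroch's (1964) rule on the mode of a sum of Bernoulli variables. We include a proof for completeness.

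**Lemma 3.** *Let $\boldsymbol\mu$ be a nonnegative vector and $l\ge1$ an integer, with $\sum_i\mu_i/(1+\mu_i)\le l$. Then $S_{l+1}(\boldsymbol\mu)\le S_l(\boldsymbol\mu)$.*

*Proof.* Discard the zero entries, and suppose that $S_{l+1}>S_l$. Then at least $l+1$ entries remain. Write $S^i_p$ for $S_p$ with the $i$th entry deleted. We have $S_p=S^i_p+\mu_iS^i_{p-1}$ and $S^i_{l-1},S^i_l>0$.

If $S^i_l\le S^i_{l-1}$ for some $i$, Newton's inequality $S^i_{l+1}S^i_{l-1}\le(S^i_l)^2$ gives $S^i_{l+1}\le S^i_l$. Then $S_{l+1}\le S_l$, contrary to assumption. Hence $S_l>(1+\mu_i)S^i_{l-1}$ for every $i$, and

$$lS_l=\sum_i\mu_iS^i_{l-1}<S_l\sum_i\frac{\mu_i}{1+\mu_i}\le lS_l,$$

a contradiction. □

*Proof of Proposition 3.* We first show that

$$\mathbb E\,[\mathbf I-\mathbf P_{\mathbf V_C}]\preceq(\mathbf I+\mathbf A)^{-1}. \tag{8}$$

Let $c=\lceil\kappa\rceil+1$. If $\operatorname{rank}\mathbf A\le c$, the sampled vectors form a basis of $\operatorname{range}(\mathbf A)$. Then $\mathbf I-\mathbf P_{\mathbf V_C}$ is the projector onto $\ker\mathbf A$, and (8) holds.

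Otherwise $|C|=c\ge2$. We use the known formula for the expected projection (see, e.g., Schreurs et al., 2020; Dereziński & Yang, 2024), which is derived as follows. Let $\mathbf A$ have eigenvalues $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ and orthonormal eigenvectors $\mathbf q_i$. Write $\boldsymbol\lambda^{-i}$ for $\boldsymbol\lambda$ without its $i$th entry, and let $\omega(C)=\det(\mathbf V_C^T\mathbf V_C)\prod_{j\in C}z_j$. By the Cauchy–Binet formula, $\sum_{|C|=c}\omega(C)=S_c(\boldsymbol\lambda)$.

For any $\mathbf v$, the product $\omega(C)\|(\mathbf I-\mathbf P_{\mathbf V_C})\mathbf v\|^2$ is the Gram determinant of $\mathbf v$ together with the vectors $\sqrt{z_j}\mathbf v_j$, $j\in C$. Its sum over $|C|=c$ is thus the coefficient of $\xi^{c+1}$ in

$$\det\big(\mathbf I+\xi(\mathbf A+\mathbf v\mathbf v^T)\big)-\det(\mathbf I+\xi\mathbf A)=\xi\sum_i(\mathbf q_i^T\mathbf v)^2\prod_{p\ne i}(1+\xi\lambda_p).$$

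It follows that

$$\mathbb E\|(\mathbf I-\mathbf P_{\mathbf V_C})\mathbf v\|^2=\sum_i(\mathbf q_i^T\mathbf v)^2\,\frac{S_c(\boldsymbol\lambda^{-i})}{S_c(\boldsymbol\lambda^{-i})+\lambda_iS_{c-1}(\boldsymbol\lambda^{-i})}.$$

Since $\sum_p\lambda_p/(1+\lambda_p)=\kappa\le c-1$, Lemma 3 gives $S_c(\boldsymbol\lambda^{-i})\le S_{c-1}(\boldsymbol\lambda^{-i})$. So the $i$th fraction is at most $1/(1+\lambda_i)$, which proves (8).

Now $\operatorname{range}(\mathbf F_C)=\operatorname{range}(\mathbf V_C)\subseteq\operatorname{range}(\mathbf X)$. By the Pythagorean theorem, (8), (3) and the stopping rule,

$$\begin{aligned}
\mathbb E\,\operatorname{dist}\big(\mathbf y_j,\operatorname{range}(\mathbf F_C)\big)^2&\le1-\|\mathbf v_j\|^2+r_j\\
&\le(u_j-f_j)+(1+\delta)^2(f_j+\epsilon u_j+\eta)\\
&\le(1+\delta)^2\big((1+\epsilon)u_j+\eta\big).\qquad\square
\end{aligned}$$

### 3.4. Extension to Varying Label Counts

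The proof of Proposition 2 uses sparsity only through (4), and does not need $s$ to be an integer. Hence Corollary 1 holds for *every* real matrix, with $s$ replaced by $s^*=\|[\mathbf y_1,\dots,\mathbf y_d]\|_2^2$.

For binary $\mathbf Y$, let $\bar s_j$ be the average number of labels on the samples that carry label $j$, and let $\mathbf D$ be the diagonal part of $\mathbf Y^T\mathbf Y$. The nonnegative matrix $\mathbf D^{-1}\mathbf Y^T\mathbf Y$ has row sums $\bar s_j$, and is similar to the Gram matrix of the $\mathbf y_j$. Therefore $s^*\le\max_j\bar s_j$. So it is enough to bound these averages, even if some samples have many labels.

## 4. Lower Bounds

We use block-diagonal Gram matrices with equally correlated columns in each block, together with a convexity argument, as in Deshpande & Vempala (2006) and Guruswami & Sinop (2012). The latter make the columns of a block nearly parallel, which (4) rules out for blocks much larger than $s$. Here the correlations are fixed by the sparsity, and we tune the block size and the features instead.

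### 4.1. Number of Selected Labels

**Proposition 5.** *For $0<\epsilon\le1$, we have $c_{\rm enc}(k,s,\epsilon)\ge k/\tau_{\rm enc}$ and $c_{\rm pred}(k,s,\epsilon)\ge k/\tau_{\rm pred}$. Also, $c_{\rm enc}(k,s,0)\ge sk$.*

*Proof.* Suppose that $c$ labels always suffice, and let $t=c/k$. The instance $\mathbf X=\mathbf Y=\mathbf I_k$ shows that $t\ge1$. Fix $\theta\in(0,1]$ and set

$$N=s+\big\lfloor t\sqrt{s/\epsilon}\big\rfloor>s .$$

Both $\mathbf X$ and $\mathbf Y$ will be block diagonal, with $k$ identical blocks.

*Labels.* A block has $N$ labels, and each $s$-element subset of them is the label set of exactly two samples. All columns have the same norm, so we may rescale $\mathbf Y$ to have unit columns. The Gram matrix of a block then has off-diagonal entries $(s-1)/(N-1)$. Its eigenvalues are $s$ on the all-ones vector $\mathbf 1$, and $\mu=(N-s)/(N-1)\in(0,1]$ on $\mathbf 1^\perp$.

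*Features.* Let $\mathbf g_1,\dots,\mathbf g_N$ be the left singular vectors of a block, with $\mathbf g_1$ corresponding to $\mathbf 1$. Each takes equal values on the two samples sharing a label set. Let $\mathbf g_i'$ be $\mathbf g_i$ with its sign reversed on the second sample of each pair. The $\mathbf g_i'$ are orthonormal, and are orthogonal to all the $\mathbf g_i$. The features of the block are the orthonormal vectors

$$\mathbf g_1\qquad\text{and}\qquad\sqrt\theta\,\mathbf g_i+\sqrt{1-\theta}\,\mathbf g_i',\quad i=2,\dots,N .$$

A block of $\mathbf F^T\mathbf F$ then has eigenvalue $s$ on $\mathbf 1$ and $\phi=\theta\mu$ on $\mathbf 1^\perp$. It therefore equals $\phi\mathbf I+a\mathbf 1\mathbf 1^T$, where $a=(s-\phi)/N\ge0$. If $\theta=1$, then $\mathbf F=\mathbf Y$, so $\mathrm{Err}$ and $\mathrm{OPT}_k$ are the same as for $\mathbf X=\mathbf I$.

*Errors.* Projecting each block onto its $\mathbf g_1$ shows that $\mathrm{OPT}_k\le k(N-s)$. Each block contributes $(N-1)(\mu-\phi)$ to $\|\mathbf Y-\mathbf F\|_F^2$. If $p$ labels are selected in a block, each of its other columns of $\mathbf F$ has squared residual

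$$\phi+a-\frac{pa^2}{\phi+pa}=\phi+\frac{a\phi}{\phi+pa}.$$

Using $\phi+Na=s$, the contribution of the block to $\mathrm{Err}(C)$ is

$$(N-1)(\mu-\phi)+(N-p)\Big(\phi+\frac{a\phi}{\phi+pa}\Big)=N-s+h(p),\qquad h(p)=\frac{s\phi}{\phi+pa}-p\phi .$$

The function $h$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality, every $C$ with $|C|\le c$ has $\mathrm{Err}(C)\ge k\big(N-s+h(t)\big)$. So (2) forces $h(t)\le\epsilon(N-s)$, that is,

$$s\le\Big(1+\frac{ta}\phi\Big)\big(t\phi+\epsilon(N-s)\big)=t\phi+\epsilon(N-s)+t^2a+\frac{\epsilon ta(N-s)}\phi .$$

We have $\phi\le\theta$, $a\le s/N$, $(N-s)/\phi=(N-1)/\theta$ and $N-s\le t\sqrt{s/\epsilon}\le N$. Thus the four terms are at most $t\theta$, $t\sqrt{\epsilon s}$, $t\sqrt{\epsilon s}$ and $t\epsilon s/\theta$, respectively. These sum to $ts\,\tau(\theta)$, so $t\ge1/\tau(\theta)$.

Take $\theta=1$ for encoding and $\theta=\min\{1,\sqrt{\epsilon s}\}$ for prediction. Finally, $c_{\rm enc}(k,s,0)\ge c_{\rm enc}(k,s,\epsilon)\ge k/\tau_{\rm enc}$ for every $\epsilon\in(0,1]$, and the right side tends to $sk$ as $\epsilon\to0$. □

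This completes the proof of Theorem 1.

### 4.2. Comparison with the Decoder of (Bi & Kwok, 2013)

For $s=2$, Theorem 1 shows that $O(k/\sqrt\epsilon)$ labels suffice for prediction. With the decoder $\mathbf Y_C^\dagger\mathbf Y$, every selection rule needs $\Omega(k/\epsilon)$.

**Proposition 6.** *For all $c\ge k$, there are an input matrix $\mathbf X$ and a binary 2-sparse $\mathbf Y$ with $\mathrm{OPT}_k>0$, such that every $C$ with $|C|\le c$ has*

$$\|\mathbf Y-\mathbf F_C\mathbf Y_C^\dagger\mathbf Y\|_F^2\ge\Big(1+\frac{3k}{16c}\Big)\mathrm{OPT}_k,$$

*whereas $\mathrm{Err}(C)=\mathrm{OPT}_k$ for some $C$ of size $k$.*

*Proof.* Let $t=c/k$ and $b=\lceil2t\rceil\in[2t,3t]$. Use the rescaled labels of Section 4.1 with $s=2$ and $N=b+2$. Give each block the single feature $\mathbf g_1$, which is a multiple of the indicator of its samples. Then $\mathrm{OPT}_k=\|\mathbf Y-\mathbf F\|_F^2=kb$, and one label per block gives $\mathrm{Err}(C)=kb$.

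Since $\mathbf F_C\mathbf Y_C^\dagger=\mathbf P_{\mathbf X}\mathbf P_{\mathbf Y_C}$,

$$\|\mathbf Y-\mathbf F_C\mathbf Y_C^\dagger\mathbf Y\|_F^2=kb+\|\mathbf P_{\mathbf X}(\mathbf I-\mathbf P_{\mathbf Y_C})\mathbf Y\|_F^2 .$$

A block has Gram matrix $(b\mathbf I+\mathbf 1\mathbf 1^T)/(N-1)$. If $p$ of its labels are selected, the projection of any other column has coefficient $1/(b+p)$ on each of them. Every column of the block has inner product $\sqrt{2/N}$ with $\mathbf g_1$. So the block contributes

$$\tilde h(p)=\frac{2(N-p)}N\cdot\frac{b^2}{(b+p)^2}$$

to the last norm. This function is convex and decreasing on $[0,N]$, so the total is at least $k\tilde h(t)$. As $N\ge2t$ and $2t\le b\le3t$, we get $\tilde h(t)/b\ge b/(b+t)^2\ge3/(16t)$. □

### 4.3. Selecting Exactly $k$ Labels

Without oversampling, sparsity does not help. The factor $k+1$, known to be tight for general matrices (Deshpande et al., 2006), is already tight with two labels per sample.

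**Proposition 7.** *For every $k\ge1$ and $\rho<k+1$, there is a binary 2-sparse $\mathbf Y$ such that $\|\mathbf Y-\mathbf Y_C\mathbf Y_C^\dagger\mathbf Y\|_F^2>\rho\|\mathbf Y-\mathbf Y_k\|_F^2$ for all $C$ of size $k$.*

*Proof.* Use $k+1$ labels. Include one sample for each singleton $\{j\}$, and $L$ samples for each pair $\{j,j+1\}$, $j=1,\dots,k$. Then $\mathbf G=\mathbf Y^T\mathbf Y=\mathbf I+L\mathbf R$, where $\mathbf R\succeq\mathbf 0$ and $\ker\mathbf R$ is spanned by the unit vector $\mathbf q$ with $q_j=(-1)^j/\sqrt{k+1}$. Thus $\|\mathbf Y-\mathbf Y_k\|_F^2=\lambda_{\min}(\mathbf G)=1$. Omitting label $j$ gives squared error $1/(\mathbf G^{-1})_{jj}$. As $L\to\infty$, we have $\mathbf G^{-1}\to\mathbf q\mathbf q^T$, so this error tends to $k+1$ for every $j$. □

In particular, the factor $\Theta(1)$ in (Bi & Kwok, 2013, Corollary 1) cannot be independent of $k$.

## 5. Conclusion

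We determined how many selected labels can replace $k$ transformed labels when each sample has at most $s$ labels. For encoding, $sk$ labels match PLST with no loss, and $k/(\sqrt\epsilon+1/\sqrt s)^2+O(k)$ are necessary and sufficient for a factor $1+\epsilon$. For prediction at high accuracy, the number is $\frac k4\sqrt{s/\epsilon}+O(k)$, provided that the decoder is fitted to the predicted labels.

The bounds concern squared error on the given samples, before rounding. Their integer endpoints differ by $2k+1$, and the exact additive term remains open. Algorithm 1 runs in polynomial time, but it is more expensive than leverage score sampling and we have not evaluated it empirically. It would be useful to know whether the same subset sizes can be reached at the cost of one partial SVD.
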